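# An Exact Criterion for an $O(1/N)$ Gap in Average-Reward Weakly-Coupled MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider average-reward weakly-coupled Markov decision processes, in which $N$ identical arms draw on several budgets that must be respected at every step. Hong, Zhang, Xie, Chen and Wang recently gave a policy within $O(1/N)$ of the linear programming (LP) bound. They assume an aperiodic unichain condition, non-degeneracy and local stability. We show that none of the three is necessary, and we identify the condition that is.

To an optimal LP solution we attach an exponent $\beta\in[1/2,1]$, determined by where the transition noise enters the dynamics. Under a reachability condition alone, an explicit policy is within $O(N^{-\beta})$ of the LP bound. The earlier assumptions imply $\beta=1$. If the LP optimum is also unique, then $O(1/N)$ is attainable if and only if $\beta=1$, and otherwise the best possible order is exactly $N^{-\beta}$. The exponents that occur strictly between $1/2$ and $1$ are precisely the rationals with odd denominator.

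## I. Introduction

### A. Motivation

A weakly-coupled Markov decision process (WCMDP) [2] is a collection of $N$ small MDPs, called *arms*, that evolve independently once their actions are chosen. The arms interact only through budgets, each of which limits a total cost at every step. Restless bandits (RBs) [3] are the case of two actions and one budget. Policies are usually compared with the value $R^{\rm rel}$ of an LP that enforces the budgets only on average. This value bounds the optimal reward per arm, so the distance to it bounds the *optimality gap*.

For average-reward WCMDPs, this distance can be made $o(1)$ [4] and $O(1/\sqrt N)$ [5] under mild conditions. For RBs it can be made exponentially small under non-degeneracy and stability conditions [6], [7]. Hong et al. [1] gave the first bound below $1/\sqrt N$ for general WCMDPs. Their two-set policy is within $O(1/N)$ of $R^{\rm rel}$ under three conditions: the optimal single-armed policy is an aperiodic unichain, the LP solution is non-degenerate, and a certain linear feedback is locally stable. Their theorem leaves open which instances admit such a bound, and what the right order is for the others.

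This paper answers both questions for every instance that satisfies a reachability condition and has a unique LP optimum. It also answers them for every instance with positive transition probabilities.

- **Achievability.** We define an exponent $\beta$ from the single-armed data and construct a policy within $O(N^{-\beta})$ of $R^{\rm rel}$ (Theorem 1). Uniqueness is not needed here. The result strictly contains the main theorem of [1] (Proposition 1).
- **Converse.** If $\beta<1$, no policy does better in order (Theorem 2). The two bounds match without logarithmic factors.
- **Possible orders.** Every rational exponent in $(1/2,1)$ with odd denominator occurs. Moreover, $\beta=1$ is possible even when the feedback of [1] amplifies the noise without bound (Proposition 2).

The converse concerns the distance to $R^{\rm rel}$, which is the quantity bounded in [1]. When $\beta<1$ it shows that the LP bound itself is loose. It also needs a hypothesis on the set of LP optima, and Proposition 3 shows that this hypothesis cannot be removed.

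### B. Technical insight

A policy loses nothing while it uses only the state-action pairs of an optimal LP solution and exhausts the tight budgets. The assumptions of [1] ensure that *every* small deviation from the optimal distribution can be removed by such lossless actions, at a geometric rate. Much less is needed. Only deviations produced by the transition noise matter. These need not be removed either, since they can be carried along for free until they involve a constant fraction of the arms.

The following heuristic explains the exponent. Suppose the lossless dynamics contain a chain of $m+q$ accumulators, and the noise passes through the last $m$ of them. After $T$ steps the deviation has size $\sqrt N\,T^{m-1/2}$, which reaches order $N$ at $T=N^{1/(2m-1)}$. A lossy correction of $\rho$ arms per step, applied at the head of the chain, moves its end by $\rho T^{m+q}$. The required loss per arm is therefore
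$$\rho/N=T^{-(m+q)}=N^{-(m+q)/(2m-1)}.$$
This is $O(1/N)$ as soon as $q\ge m-1$. The order is thus not determined by the mean-field dynamics alone. It also depends on where the noise enters.

Our policy follows this picture. A filter converts the observed noise into lossless adjustments of the actions, up to a small *leak*. It moves to shorter time scales when its stored deviation grows, which avoids a logarithmic loss. A steering rule removes the leak and the rounding errors.

### C. Additional related work

The closest lower bound is that of Hong et al. [7], who prove that regular unstable RBs stay $\Omega(1/\sqrt N)$ below the LP bound. Model predictive control also gives small gaps for RBs under non-degeneracy and stability [8]. For finite horizons, the role of degeneracy is studied in [6], [9], and [10] beats $1/\sqrt N$ for degenerate RBs by using a Gaussian benchmark. Recent work on WCMDPs also addresses learning [11] and convergence in probability [12].

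Our steering rule is the *align and steer* rule of Yan [13], found independently by Goldsztajn and Avrachenkov [4]. Our reachability condition comes from the same papers. We add a perturbation bound for this rule.

Several other ideas come from control theory. The matrix $D(z)$ below is a system matrix in the sense of Rosenbrock [14]. Absorbing noise at no cost, or at nearly no cost, is a form of disturbance decoupling [15], [16]. Nested thresholds for chains of integrators appear in bounded control [17]. Proposition 3 uses the classical effect of stabilization by multiplicative noise [18].

## II. Problem formulation

We use the model of [1]. Each arm has finite state and action spaces $\mathbb S$ and $\mathbb A$, kernel $P$ and reward $r$. There are costs $c_k:\mathbb S\times\mathbb A\to[0,1]$ and budgets $\alpha_k\in(0,1)$ for $k\in[K]$, with $c_k(s,0)=0$. A policy is *feasible* if at each step the total type-$k$ cost is at most $\alpha_kN$ for every $k$.

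For an initial state vector $\boldsymbol S_0$, let $R(\pi,\boldsymbol S_0)$ be the long-run average reward per arm, and let $R^*(N,\boldsymbol S_0)$ be its optimal value. A stationary policy attains this value [19, Theorem 9.1.8].

**Counts and notation.** Our counts are unscaled row vectors. Let $X_t(s)$ count the arms in state $s$, and let $Y_t(s,a)$ count those that also take action $a$. We append the unused budgets
$$Y_t(k)=\alpha_kN-\sum_{s,a}c_k(s,a)Y_t(s,a),$$
so that $Y_t$ is indexed by $\mathbb J=(\mathbb S\times\mathbb A)\cup[K]$. We regard $r$ as a column vector with $r(k)=0$.

Define matrices $\mathcal M,\mathcal P,\mathcal C$ by the following rows, where $e_s$ and $e_k$ are unit row vectors.

| row | $\mathcal M$ | $\mathcal P$ | $\mathcal C$ |
|---|---|---|---|
| $(s,a)$ | $e_s$ | $P(s,a,\cdot)$ | $(c_k(s,a)-\alpha_k)_{k\in[K]}$ |
| $k$ | $0$ | $0$ | $e_k$ |

Every feasible policy satisfies
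$$Y_t\ge0,\qquad Y_t\mathcal M=X_t,\qquad Y_t\mathcal C=0.\tag{1}$$

We write $|\cdot|$ for the $\ell_1$ norm, $\mathbf 1$ for the all-one column, and $\alpha_{\min}=\min_k\alpha_k$. The history through the actions at time $t$ is $\mathcal F_t$. Positive constants $C,c$ may change from line to line. They never depend on $N$, on time, or on the initial state.

### A. LP relaxation and assumptions

The LP relaxation is
$$R^{\rm rel}=\max\{\,yr:\ y\ge0,\ y\mathcal M=y\mathcal P,\ y\mathcal C=0,\ y\mathcal M\mathbf 1=1\,\}.\tag{LP}$$
Fix an optimal solution $y^*$ with support $B\subseteq\mathbb J$. Thus $B$ consists of the pairs that $y^*$ uses and the budgets that it leaves slack. Let $\mu^*=y^*\mathcal M$, with support $S^*$.

Let $\bar\pi$ be the single-armed policy that takes a uniformly random action with probability $\alpha_{\min}$ and action $0$ otherwise. Let $\bar P$ be its transition matrix.

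**Assumption 1 (Reachability).** There is $\tau\ge1$ such that $\bar P^\tau(s,s')>0$ for all $s\in\mathbb S$ and $s'\in S^*$.

The *noise space* of an LP solution $y$ is
$$\operatorname{span}\{e_{s'}-P(s,a,\cdot):\ y(s,a)>0,\ P(s,a,s')>0\}.$$
Let $\mathcal N$ be the noise space of $y^*$. The next assumption is used only for the converse.

**Assumption 2 (Common noise space).** Every optimal solution has its support in $B$ and has noise space $\mathcal N$.

The first requirement is only a choice of $y^*$, since optimal solutions can be averaged. Assumption 2 holds whenever the optimum is unique. For any kernel, costs and budgets, this covers all rewards outside finitely many hyperplanes. If all transition probabilities are positive, both assumptions hold for a $y^*$ of maximal support.

Under any policy,
$$X_{t+1}=Y_t\mathcal P+\xi_{t+1}+\xi'_{t+1}.\tag{2}$$
Here $\xi_{t+1}\in\mathcal N$ is the sum of $e_{S_{t+1}(i)}-P(S_t(i),A_t(i),\cdot)$ over the arms $i$ whose state-action pair lies in $B$. The vector $\xi'_{t+1}$ is the same sum over the other arms.

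### B. The gap exponent

For $v\in\mathbb R^{\mathbb S}$, put $\hat v=(v,0)\in\mathbb R^{\mathbb S}\times\mathbb R^K$. Let
$$D(z)=\text{the rows of }[\,\mathcal M-z\mathcal P,\ \ \mathcal C\,]\text{ indexed by }B.$$
For a vector of polynomials, $\operatorname{ord}_\zeta$ denotes the least order of vanishing of its entries at $\zeta$. The zero vector has order $\infty$.

**Definition 1.** Let $\zeta\in\mathbb C$ satisfy $|\zeta|\le1$, let $p(z)$ be a column vector of complex polynomials, and put
$$q=\min_{v\in\mathcal N}\operatorname{ord}_\zeta(\hat vp).$$
The pair $(\zeta,p)$ is an *obstruction* if $\operatorname{ord}_\zeta(Dp)>q$. In that case put $m=\operatorname{ord}_\zeta(Dp)-q$. The obstruction is *inner* if $|\zeta|<1$. Its *exponent* is $1/2$ if it is inner or $m=\infty$, and otherwise
$$\frac{m+q}{2m-1}=\frac12+\frac{2q+1}{4m-2}.\tag{3}$$
The *gap exponent* $\beta$ is the smallest of $1$ and the exponents of all obstructions.

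If $m=\infty$, then $(0,p)$ is an inner obstruction. Appendix B shows that the minimum defining $\beta$ exists and can be read from the Smith form of $D$. Hence $\beta=1/2$ exactly when there is an inner obstruction.

## III. Filter-and-steer policy

The policy has two subroutines. The first drives the state toward $\mu^*$, and the second absorbs the noise $\xi_t$. The lemmas of this section are proved in Appendix B.

### A. Align-and-steer control

Let $\Omega=\{x\in\mathbb R^{\mathbb S}:x(s)\ge0\text{ for }s\notin S^*\}$. For $x\in\Omega$, define
$$n(x)=\min_{s\in S^*}\frac{x(s)}{\mu^*(s)},\qquad x^\circ=x-n(x)\mu^*\ge0,\qquad V(x)=|x^\circ|=x\mathbf 1-n(x).$$

Let $\Pi\ge0$ be the matrix whose row $s$ has entry $\bar\pi(a|s)$ at $(s,a)$, entry $\alpha_k-\sum_a\bar\pi(a|s)c_k(s,a)$ at $k$, and zeros elsewhere. The control and its mean transition are
$$\Psi(x)=n(x)y^*+x^\circ\Pi,\qquad F(x)=\Psi(x)\mathcal P=n(x)\mu^*+x^\circ\bar P.$$
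Note that $\Psi(x)\mathcal M=x$ and $\Psi(x)\mathcal C=0$.

**Lemma 1 (Perturbed steering).** Under Assumption 1, there are $C_0>0$ and $\vartheta\in(0,1)$ such that every sequence $(x_t)$ in $\Omega$ satisfies
$$V(x_t)\le C_0\vartheta^tV(x_0)+C_0\sum_{j=1}^t\vartheta^{t-j}\,|x_j-F(x_{j-1})|.$$

### B. Noise filter

The filter reads the observed noise $\xi_t$ and outputs an adjustment $u_t\in\mathbb R^{\mathbb J}$ supported on $B$. We let $z$ act on sequences as the unit delay. The *leak* of the filter is $\rho=\hat\xi-uD$, that is,
$$\rho_t=\big(\xi_t-u_t\mathcal M+u_{t-1}\mathcal P,\ \ -u_t\mathcal C\big).\tag{4}$$
If $\beta=1/2$, the filter outputs $u_t=0$. The construction below is for $\beta>1/2$.

#### 1) Modes

**Lemma 2 (Mode decomposition).** Suppose there is no inner obstruction. Then there are a rational matrix $H(z)$ with no pole in the closed unit disk, and finitely many *modes*, such that
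$$\hat v=vH(z)D(z)+\sum_{\rm modes}\eta(v)\,w^{M-\nu}g(z)\qquad\text{for all }v\in\mathcal N.\tag{5}$$
Each mode consists of

- a point $\zeta$ with $|\zeta|=1$, for which we write $w=1-\bar\zeta z$;
- integers $1\le\nu\le M$ with $M/(2\nu-1)\ge\beta$;
- a linear map $\eta:\mathcal N\to\mathbb C$;
- polynomial row vectors $\ell,g$ with $\ell D=w^Mg$.

For a mode and a rate $\gamma>0$, let $\Theta_\gamma=\gamma/(w+\gamma)$. This operator is a rotated moving average. The moduli of its power-series coefficients sum to $1$, and their squares sum to at most $\gamma$.

Let $\theta Q_1(\theta)$ be the Taylor polynomial of degree $M$ of $(\theta/(1-\theta))^\nu$ at $0$. The Laurent polynomial
$$\Big(\frac{1-\theta}\theta\Big)^{M-\nu}-\Big(\frac{1-\theta}\theta\Big)^{M}\theta Q_1(\theta)$$
is $O(\theta)$ at $0$, so it equals $\theta Q_2(\theta)$ for a polynomial $Q_2$. Substituting $\theta=\Theta_\gamma$, for which $(1-\theta)/\theta=w/\gamma$, gives
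$$w^{M-\nu}=\gamma^{-\nu}w^MQ_1(\Theta_\gamma)\Theta_\gamma+\gamma^{M-\nu}Q_2(\Theta_\gamma)\Theta_\gamma.\tag{6}$$
The first term can be realized without loss, because $\ell D=w^Mg$. The second term will be the leak.

#### 2) The subroutine

Fix $\kappa\ge1$. Each mode has levels $l=0,1,\dots$, with rates and thresholds
$$\gamma_l=2^l\kappa N^{-1/(2\nu-1)},\qquad \omega_l=(l+1)\sqrt{N\gamma_l}.$$
Level $l$ stores a complex number $\Lambda^l_t$. The filter starts at a time $t_0$. It treats its input and all its internal sequences as zero for $t\le t_0$.

**Algorithm 1 (Noise filter, at time $t>t_0$).**

1. For each mode, let $l_t$ be the least $l$ with $|\Lambda^l_{t-1}|\le\omega_l$.
2. For each mode and level, set
$$\Lambda^l_t=\frac{\bar\zeta\Lambda^l_{t-1}+\gamma_l\,\eta(\xi_t)\mathbb 1\{l=l_t\}}{1+\gamma_l}.$$
3. Output the time-$t$ term of
$$u=\operatorname{Re}\Big[\xi H+\sum_{\rm modes}\sum_l\gamma_l^{-\nu}\big(Q_1(\Theta_{\gamma_l})\Lambda^l\big)\ell\Big].$$

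Only finitely many levels are nonzero at any time, so these steps are well defined.

#### 3) Size of the adjustment and the leak

The sequence $\Lambda^l$ is $\Theta_{\gamma_l}$ applied to the inputs routed to level $l$. Each input goes to exactly one level, and $D$ is real. Thus (5) and (6) give, for $t>t_0$,
$$\rho=\operatorname{Re}\sum_{\rm modes}\sum_l\gamma_l^{M-\nu}\big(Q_2(\Theta_{\gamma_l})\Lambda^l\big)g.\tag{7}$$

**Lemma 3 (Filter bounds).** Let $\epsilon=\frac14\min_{j\in B}y^*(j)$. There is $\kappa$, independent of $N$, such that the following hold under every feasible policy, whatever the value of $\beta$.

1. $\mathbb E|\rho_t|\le CN^{1-\beta}$ for all $t>t_0$.
2. With probability at least $1-C/N$, we have $|u_t|\le\epsilon N$ and $|\rho_t|\le C\sqrt N\log N$ for all $t_0<t\le N$.

### C. The policy and its feasibility

Let $\tilde Y\ge0$ be a target with $\tilde Y\mathcal M=X_t$. To *round* it, take the largest $\theta\in[0,1]$ such that $\theta\sum_{s,a}c_k(s,a)\tilde Y(s,a)\le\alpha_kN$ for all $k$. Give each action $a\ne0$ to $\lfloor\theta\tilde Y(s,a)\rfloor$ arms in state $s$, and give action $0$ to the rest.

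**Lemma 4 (Rounding).** The resulting counts $Y$ are feasible, and $|Y-\tilde Y|\le C(1+|\tilde Y\mathcal C|)$.

Choose $t_0$ with $C_0\vartheta^{t_0}\le1/8$, and choose $\kappa$ as in Lemma 3.

**Algorithm 2 (Filter-and-steer policy).** Divide time into epochs of $N$ steps, and restart the filter in each epoch. At step $t=0,\dots,N-1$ of an epoch:

1. Set $u_t=0$ if $t\le t_0$. Otherwise obtain $u_t$ from the filter.
2. Set $x_t=X_t-u_t\mathcal M$ and $\tilde Y_t=\Psi(x_t)+u_t$.
3. If $\tilde Y_t\ge0$, round it and apply the result. Otherwise *abort*: all arms take action $0$ until the epoch ends.

Since $u_t\mathcal M$ is supported on $S^*$, we have $x_t\in\Omega$. Also $\tilde Y_t\mathcal M=X_t$. The policy is therefore well defined and feasible for every $N$. The LP solution and the modes are computed once, independently of $N$.

## IV. Optimality gap

**Theorem 1 (Achievability).** Suppose Assumption 1 holds. For all $N,T\ge1$ and every $\boldsymbol S_0$, the filter-and-steer policy $\pi$ satisfies
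$$R^{\rm rel}-\frac1{NT}\sum_{t<T}\mathbb E[Y_tr]\le C\Big(N^{-\beta}+\frac1T\Big).$$
In particular, $R^{\rm rel}-R(\pi,\boldsymbol S_0)\le CN^{-\beta}$.

**Theorem 2 (Converse).** Suppose Assumption 2 holds and there is an obstruction with exponent $b$. Then for all $N$ and $\boldsymbol S_0$,
$$R^{\rm rel}-R^*(N,\boldsymbol S_0)\ge cN^{-b}.$$

Together they give the exact criterion.

**Corollary 1.** Under Assumptions 1 and 2, some policy is within $O(1/N)$ of $R^{\rm rel}$ if and only if $\beta=1$. Equivalently, every obstruction lies on the unit circle and has $m\le q+1$. If $\beta<1$, then
$$R^{\rm rel}-R^*(N,\boldsymbol S_0)=\Theta(N^{-\beta}).$$

The next three propositions describe the scope of these results.

**Proposition 1 (Comparison with [1]).** The three assumptions of [1] imply Assumption 1 and $\beta=1$. There is also an RB that satisfies Assumption 1 and has $\beta=1$, but satisfies none of those three assumptions.

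**Proposition 2 (All exponents occur).** For all integers $1\le m\le M$, there is a WCMDP with a unique LP optimum and
$$\beta=\min\Big\{1,\frac M{2m-1}\Big\}.$$
It satisfies the aperiodic unichain and non-degeneracy assumptions of [1]. Under the linear feedback of [1], every nonzero noise vector of this instance grows like $t^{m-1}$.

For example, $(M,m)=(3,2)$ has an $O(1/N)$ gap although the noise grows linearly. The pair $(M,m)=(4,3)$ has order exactly $N^{-4/5}$.

**Proposition 3 (Assumption 2 is needed).** There is a WCMDP in which every optimal LP solution satisfies Assumption 1 and has $\beta=1/2$, and yet $R^{\rm rel}-R^*(N,\boldsymbol S_0)=O(1/N)$.

Section V proves Theorem 1. Appendix A proves the propositions, and Appendix C proves Theorem 2.

## V. Analysis of the filter-and-steer policy

### A. Reduced-cost framework

By LP duality with strict complementarity [20], there are column vectors $h$, $\lambda$ and $\delta\ge0$ with
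$$r=R^{\rm rel}\mathcal M\mathbf 1+(\mathcal M-\mathcal P)h+\mathcal C\lambda-\delta,\tag{8}$$
where $\delta(j)=0$ exactly when $j$ is in the support of some optimal solution.

Let $W_t=\sum_{j\notin B}Y_t(j)$. Multiply (8) by $Y_t$ and use (1) and (2). This gives
$$\sum_{t<T}\mathbb E[NR^{\rm rel}-Y_tr]=\sum_{t<T}\mathbb E[Y_t\delta]+\mathbb E[(X_T-X_0)h]\le C\sum_{t<T}\mathbb EW_t+CN.\tag{9}$$
It therefore suffices to bound $W_t$.

### B. One-step estimates

Consider one epoch, started from any state. Let $\sigma$ be the abort time, with $\sigma=N$ if there is no abort. For the analysis, the filter keeps running after an abort. Put $\rho_0=0$, and note that (4) gives $\rho_t=\hat\xi_t$ for $1\le t\le t_0$.

Let $t<\sigma$. Since $\tilde Y_t\mathcal C=u_t\mathcal C$, Lemma 4 gives $|Y_t-\tilde Y_t|\le C(1+|\rho_t|)$. Outside $B$, the target $\tilde Y_t$ equals $x_t^\circ\Pi$. Hence
$$W_t\le C\big(V(x_t)+1+|\rho_t|\big).\tag{10}$$
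By (2),
$$x_{t+1}-F(x_t)=(Y_t-\tilde Y_t)\mathcal P+(\xi_{t+1}-u_{t+1}\mathcal M+u_t\mathcal P)+\xi'_{t+1},$$
and so
$$|x_{t+1}-F(x_t)|\le C(1+|\rho_t|)+|\rho_{t+1}|+|\xi'_{t+1}|.\tag{11}$$
Thus the steering rule sees the leak in place of the noise $\xi_{t+1}$.

Finally, $\xi'_{t+1}$ is a sum of at most $W_t$ bounded terms that are independent and centered given $\mathcal F_t$. Therefore
$$\mathbb E\big[|\xi'_{t+1}|\,\big|\,\mathcal F_t\big]\le C\sqrt{W_t}.\tag{12}$$

### C. Aborts are rare

By Lemma 3 and Hoeffding's inequality, the following event has probability at least $1-C/N$: the bounds in part 2 of Lemma 3 hold, and $|\xi_t|,|\xi'_t|\le\sqrt N\log N$ for all $t\le N$. We show that this event excludes an abort when $N$ is large.

For $t\le t_0$ we have $x_t=X_t\ge0$, so $\tilde Y_t\ge0$. For $t_0<t\le\sigma$, Lemma 1 and (11) give
$$V(x_t)\le N/8+C\sqrt N\log N\le N/4.$$
Since $\epsilon\le1/4$, it follows that $n(x_t)\ge N-|u_t|-V(x_t)\ge N/2$. The choice of $\epsilon$ then gives $n(x_t)y^*+u_t\ge0$, so again $\tilde Y_t\ge0$.

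After enlarging $C$ to cover small $N$, we obtain
$$\mathbb P(\sigma<N)\le C/N.\tag{13}$$

### D. Proof of Theorem 1

For $T\le N$, let $\Sigma_T=\mathbb E\sum_{t<\min(T,\sigma)}W_t$. Sum Lemma 1 over $t<\min(T,\sigma)$ and apply (10)–(12). The event $\{t<\sigma\}$ belongs to $\mathcal F_t$, so
$$\Sigma_T\le CN+C\sum_{t<T}\big(1+\mathbb E|\rho_t|\big)+C\,\mathbb E\sum_{t<\min(T,\sigma)}\sqrt{W_t}.$$
The inequality $C\sqrt W\le W/2+C^2/2$ bounds the last term by $\Sigma_T/2+C^2T/2$. The leaks at times $t\le t_0$ contribute $O(N)$, and Lemma 3 bounds the later ones. Since $\beta\le1$,
$$\Sigma_T\le C(N+TN^{1-\beta}).$$

We always have $W_t\le(K+1)N$. By (13), the steps from an abort onward add at most $CN$ in expectation. Hence, for $T\le N$,
$$\sum_{t<T}\mathbb EW_t\le C(N+TN^{1-\beta}).\tag{14}$$
A complete epoch contributes at most $CN\cdot N^{1-\beta}$. Summing over epochs therefore extends (14) to every $T$. Substituting into (9) and dividing by $NT$ proves the stated bound.

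The counts at the starts of epochs form a finite Markov chain, so the long-run average reward exists. Letting $T\to\infty$ completes the proof. ∎

## Appendix A. Auxiliary facts about the assumptions

### A. Proof of Proposition 1

We begin with an observation. Suppose that each $v\in\mathcal N$ can be written as $\hat v=U_v(z)D(z)$, with $U_v$ analytic near the closed unit disk. Then $\hat vp=U_vDp$ for every $p$, so there is no obstruction and $\beta=1$.

Under the aperiodic unichain assumption of [1], the optimal single-armed chain converges to $\mu^*$ from every state. Every transition of that chain is possible under $\bar\pi$. This gives Assumption 1.

Non-degeneracy in [1] supplies a matrix $C^+_{\mathbb S}$ such that, for every $v$, the state-action vector $vC^+_{\mathbb S}$

- has marginal $v$;
- vanishes on the pairs $(s,a)\notin B$ with $s\in S^*$;
- is constant in $a$ when $s\notin S^*$;
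- has zero cost for every tight budget.

Local stability says that a matrix $\Phi$ has spectral radius below $1$. For zero-sum $v$, the vector $v\Phi$ is the mean transition of $vC^+_{\mathbb S}$.

Let $\mathcal H$ be the space of zero-sum vectors supported on $S^*$. By flow balance, the pairs in $B$ lead only to $S^*$, so $\mathcal N\subseteq\mathcal H$. For $v\in\mathcal H$, extend $vC^+_{\mathbb S}$ to a vector $vG$ on $\mathbb J$ whose $k$th entry is minus its type-$k$ cost. Then $vG$ is supported on $B$, and
$$vG\mathcal M=v,\qquad vG\mathcal C=0,\qquad vG\mathcal P=v\Phi\in\mathcal H.\tag{15}$$
The observation applies with $U_v=v(I-z\Phi)^{-1}G$.

For the second claim, take $\mathbb S=\{1,2,3\}$, $\mathbb A=\{0,1\}$, $c_1(s,a)=a$ and $\alpha_1=1/2$. Action $1$ leads to state $1$ or $2$ with equal probability, and action $0$ leads to state $3$. The only nonzero reward is $r(3,1)=1$.

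The unique optimum is $y^*(3,1)=1/2$ and $y^*(1,0)=y^*(2,0)=1/4$. Its chain has period two. The linear system in the non-degeneracy assumption of [1] has seven equations in six unknowns, so that assumption fails and $\Phi$ is undefined. However, Assumption 1 holds with $\tau=1$. The noise space is spanned by $v=e_1-e_2$, and the observation applies with $U_v=e_{(1,0)}-e_{(2,0)}$. ∎

### B. Proof of Proposition 2

Any inequality $\sum_{s,a}g(s,a)Y(s,a)\le0$ can be encoded as a budget. Take $\alpha=1/2$ and cost $1/2+\kappa_0g(s,a)$ for $a\ne0$, with $\kappa_0>0$ small. When no arm takes action $0$, the budget is equivalent to the inequality. Its column of $\mathcal C$ equals $\kappa_0g$ on the pairs with $a\ne0$.

**The instance.** The states are $0,\dots,M$, and the actions are $0,a_0,\dots,a_M$. From every state, action $0$ leads to state $0$ and action $a_i$ leads to state $i$. The one exception is $a_m$, which leads to $m$ or $0$ with equal probability.

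Let $\varepsilon=1/(4M)$. Put $\chi_i=e_i^\top-\varepsilon\mathbf 1$ for $1\le i\le M$, and $\chi_{M+1}=0$. Encode $M$ budgets using
$$g_i=\mathcal P\chi_i+\mathcal M\chi_i-\mathcal M\chi_{i+1}.$$
Let $B_0$ consist of the $2M+1$ pairs of the form $(0,a_i)$ or $(i,a_0)$. Set
$$r(s,a)=\sum_ic_i(s,a)-\mathbb 1\{(s,a)\notin B_0\}.$$

An LP solution earns at most $M/2$, with equality exactly when it uses only $B_0$ and exhausts every budget. In that case its marginal $\mu$ satisfies $2\mu\chi_i=\mu\chi_{i+1}$, so $\mu(i)=\varepsilon$ for $i\ge1$. This determines the solution. It has mass $2\varepsilon$ on $(0,a_m)$, mass $1-(2M+1)\varepsilon>0$ on $(0,a_0)$, and mass $\varepsilon$ on each other pair of $B_0$.

This solution is feasible, so it is the unique optimum and $B=B_0$. Its chain is irreducible and has a self-loop. A vector supported on $B$ is determined by its $M+1$ marginals and its $M$ costs. The non-degeneracy matrix of [1] is therefore square and invertible.

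Put $v_i=e_i-e_0$, so that $v_0=0$ and $\mathcal N=\mathbb Rv_m$. The identities (15) hold with $v_i\Phi=-v_i+v_{i-1}$. Hence $|v_m\Phi^t|=\Theta(t^{m-1})$.

**An obstruction with exponent $M/(2m-1)$.** Let $p^{(i)}$ have state part $\chi_i$ and budget part $(z/\kappa_0)e_i^\top$. On $B$ we have $Dp^{(i)}=(1+z)\mathcal M\chi_i-z\mathcal M\chi_{i+1}$. For $p=\sum_{i=1}^Mz^{i-1}(1+z)^{M-i}p^{(i)}$, the sum telescopes, and
$$Dp=(1+z)^M\mathcal M\chi_1,\qquad \hat v_mp=z^{m-1}(1+z)^{M-m}.$$
So $(-1,p)$ is an obstruction with exponent $M/(2m-1)$.

**No smaller exponent.** Let $(\zeta,p)$ be any obstruction, with indices $(m',q')$. Put $f_i=\hat v_ip$, so that $q'=\operatorname{ord}_\zeta f_m$. For $1\le i\le M$, the polynomial
$$(1+z)f_i-zf_{i-1}=v_iGDp$$
vanishes at $\zeta$ to order at least $m'+q'$.

If $\zeta\ne-1$, induction from $f_0=0$ gives $\operatorname{ord}_\zeta f_m\ge m'+q'$, a contradiction. Thus $\zeta=-1$. In particular there is no inner obstruction, so $m'$ is finite. The same induction now loses at most one order per step, which gives $m'\le m$. Induction downward from $i=M$ gives $q'\ge\min(M-m,\,m'+q')$, and hence $q'\ge M-m$. By (3), the exponent is at least $M/(2m-1)$. ∎

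### C. Proof of Proposition 3

**The instance.** The states are $\circ$, $\bullet$, and $(i,\pm)$ for $1\le i\le4$. The actions are $0,b,d,f_1,\dots,f_5$. From every state, $b$ leads to $\bullet$. For $i\le4$, action $f_i$ leads to $(i,+)$ or $(i,-)$ with equal probability. All other actions lead to $\circ$. Actions $0$ and $f_5$ have reward $-1$, and the others have reward $0$. Assumption 1 holds with $\tau=1$.

Write $h_i=X(i,+)-X(i,-)$ and $Y(a)=\sum_sY(s,a)$. For a constant $\lambda\in(1,2]$ chosen below, put
$$v=Y(b)-N/10,\qquad v'=\lambda\big(X(\bullet)-N/10+h_2\big).$$
All these quantities, including $N$, are linear in the state-action counts. We can therefore encode the constraints
$$Y(f_1)\ge N/10,\qquad |v-v'|\le100\,Y(f_3),\qquad |h_i|\le100\,Y(f_{i+1})\quad(i=1,3,4).$$
We have $R^{\rm rel}=0$, attained by giving mass $1/10$ to each of $f_1$ and $b$ and the rest to $d$.

**Every optimum has $\beta=1/2$.** An optimum uses $f_1$ and avoids actions $0$ and $f_5$. So for some $i\le4$ it uses $f_i$ but not $f_{i+1}$. The constraint with $Y(f_{i+1})$ on its right side is then tight. Let $\varsigma_i=(e_{(i,+)}-e_{(i,-)})^\top$, and note that $\mathcal P\varsigma_i=0$.

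If $i\ne2$, the column of that constraint is, on $B$, a nonzero multiple of $\mathcal M\varsigma_i$. Hence a constant $p$ with state part $\varsigma_i$ has $Dp=0$.

If $i=2$, the column is a nonzero multiple of $(\mathcal M-\lambda^{-1}\mathcal P)\chi$, where $\chi=e_\bullet^\top-\mathbf 1/10+\varsigma_2$. Hence a constant $p$ with state part $\chi$ has $D(1/\lambda)p=0$.

In both cases $\varsigma_i^\top\in\mathcal N$ has product $2$ with the state part of $p$. This gives an inner obstruction.

**A policy with gap $O(1/N)$.** There is $C_1$ such that, for all real $x$,
$$|1+x|^{1/2}\le1+\frac x2-\frac{x^2}8+\frac{x^3}{16}+C_1x^4.\tag{16}$$
Choose $\varepsilon\in(0,1/100]$ with $12C_1\varepsilon\le1/16$, and set $\lambda=(1-\varepsilon/16)^{-2}$. At each step, the policy acts as follows.

1. If $|v'|\le\sqrt N$, set $Y(b)=\lfloor N/10+v'\rfloor$. Otherwise *reset* by setting $Y(b)=\lfloor N/10\rfloor$.
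2. Set $Y(f_2)=\lceil\max(|h_1|/100,\ \varepsilon v^2)\rceil$. This deliberately injects noise proportional to $|v|$.
3. Give $f_1,f_3,f_4,f_5$ to the fewest arms that the constraints allow, and give $d$ to the rest.

For large $N$ these assignments use fewer than $N$ arms before $d$ is assigned, so the policy is feasible. We analyze it in any stationary regime.

The next value of $h_2$ is a sum of $Y(f_2)$ independent signs. If $\varepsilon v_t^2\ge1+|h_{1,t}|$, then $Y_t(f_2)/v_t^2\in[\varepsilon,2\varepsilon]$, and (16) gives
$$\mathbb E\big[|v'_{t+1}|^{1/2}\,\big|\,\mathcal F_t\big]\le\lambda^{1/2}\big(1-\varepsilon/8+12C_1\varepsilon^2\big)|v_t|^{1/2}\le|v_t|^{1/2}.$$
Otherwise this conditional expectation is at most $C(1+|h_{1,t}|)^{1/4}$, whose mean is $O(N^{1/8})$. Also $|v_t|^{1/2}\le1+|v'_t|^{1/2}\mathbb 1\{\text{no reset}\}$. Stationarity therefore gives
$$\mathbb E\big[|v'|^{1/2}\mathbb 1\{\text{reset}\}\big]\le CN^{1/8}.$$

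At a reset $|v'|^{1/4}>N^{1/8}$, so $\mathbb E[|v'|^{1/4}\mathbb 1\{\text{reset}\}]\le C$. Moreover, $Y(f_3)\le1+|v'|\mathbb 1\{\text{reset}\}$. Jensen's inequality now yields
$$\mathbb EY(f_5)\le\mathbb E|h_4|\le\mathbb E\,Y(f_4)^{1/2}\le\mathbb E|h_3|^{1/2}\le\mathbb E\,Y(f_3)^{1/4}\le C.$$
The average reward per arm is thus at least $-C/N$. ∎

## Appendix B. Lemmas on the subroutines

### A. Proof of Lemma 1

The map $F$ preserves $\Omega$. First take an exact trajectory $x_{j+1}=F(x_j)$, and put $\Delta_j=n(x_j^\circ\bar P)\ge0$. Then $x_{j+1}^\circ=x_j^\circ\bar P-\Delta_j\mu^*$ and $V(x_{j+1})=V(x_j)-\Delta_j$. Consequently,
$$x_\tau^\circ=x_0^\circ\bar P^\tau-\sum_{j<\tau}\Delta_j\,\mu^*\bar P^{\tau-1-j}.$$

Choose $\epsilon_0\in(0,1)$ below all the probabilities in Assumption 1. By the definition of $n$, the vector $x_\tau^\circ$ vanishes at some state of $S^*$. Evaluating the display at that state gives $\sum_{j<\tau}\Delta_j\ge\epsilon_0V(x_0)$. Thus $V(F(x))\le V(x)$ and $V(F^\tau(x))\le(1-\epsilon_0)V(x)$.

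Both $F$ and $V$ are Lipschitz. For an arbitrary sequence in $\Omega$ and $1\le j\le\tau$, it follows that
$$V(x_{t+j})\le V(F^j(x_t))+C\sum_{i=1}^j|x_{t+i}-F(x_{t+i-1})|.$$
Iterating over blocks of length $\tau$ proves the lemma with $\vartheta=(1-\epsilon_0)^{1/\tau}$. ∎

### B. The Smith form and proof of Lemma 2

By the Smith normal form theorem [14], there are square polynomial matrices $\Gamma_1,\Gamma_2$, with polynomial inverses, such that $\Gamma_1D\Gamma_2$ is rectangular diagonal. Let $d_i$ be its diagonal entries, padded with zeros so that there is one for each column.

Let $p_i$ be the columns of $\Gamma_2$, let $g_i$ be the rows of $\Gamma_2^{-1}$, and let $\ell_i$ be the rows of $\Gamma_1$. For all polynomials $a_i$ and all $\zeta$,
$$\operatorname{ord}_\zeta\Big(D\sum_ia_ip_i\Big)=\min_i\operatorname{ord}_\zeta(a_id_i).\tag{17}$$
Also $\hat v=\sum_i(\hat vp_i)g_i$, and $\ell_iD=d_ig_i$ whenever $d_i\ne0$.

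**Computing $\beta$.** Let $(\zeta,p)$ be an obstruction with indices $(m,q)$, and write $p=\sum_ia_ip_i$. Put $q_i=\min_{v\in\mathcal N}\operatorname{ord}_\zeta(\hat vp_i)$. Some $i$ satisfies $\operatorname{ord}_\zeta a_i+q_i\le q$. For this $i$ we have $q_i\le q$, and (17) gives $\operatorname{ord}_\zeta d_i-q_i\ge m$.

By (3), $(\zeta,p_i)$ is then an obstruction whose exponent is no larger. So it suffices to examine each $p_i$ at the zeros of $d_i$, or at $0$ when $d_i=0$. In particular, the minimum defining $\beta$ exists.

**Proof of Lemma 2.** Suppose there is no inner obstruction, and let $v\in\mathcal N$. If $d_i=0$, then $\hat vp_i=0$. If $d_i\ne0$, then $\hat vp_i/d_i$ has no pole in the open unit disk. Hence
$$\hat v=\sum_{i:\,d_i\ne0}\frac{\hat vp_i}{d_i}\,\ell_iD.$$

Separate the principal parts of $\hat vp_i/d_i$ on the unit circle. They are sums of terms $\eta(v)w^{-\nu}$, with $\eta$ linear in $v$. The remainders have no pole in the closed disk and are linear in $v$. Multiplied by $\ell_i$ and summed, they define $vH$.

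Each term with $\eta\ne0$ defines a mode through
$$M=\operatorname{ord}_\zeta d_i,\qquad \ell=\ell_i,\qquad g=(d_i/w^M)g_i.$$
This gives (5). The pair $(\zeta,p_i)$ is an obstruction with $m+q=M$ and $m\ge\nu$. Therefore $\nu\le M$ and $M/(2\nu-1)\ge M/(2m-1)\ge\beta$. ∎

### C. Proof of Lemma 3

If $\beta=1/2$, then $u=0$ and $\rho=\hat\xi$. The two claims follow from a variance bound and Hoeffding's inequality. Assume now that $\beta>1/2$.

**Part 1.** Fix a mode. We can write
$$\Lambda^l_t=\sum_{t_0<s\le t}a_s\,\mathbb 1\{l_s=l\}\,\eta(\xi_s),$$
where the $a_s$ are deterministic and $\sum_s|a_s|^2\le\gamma_l$. The level $l_s$ is $\mathcal F_{s-1}$-measurable. Given $\mathcal F_{s-1}$, the input $\eta(\xi_s)$ is a sum of at most $N$ independent, centered, bounded terms. The Azuma–Hoeffding inequality, applied arm by arm to the real and imaginary parts, gives
$$\mathbb P\big(|\Lambda^l_t|>x\sqrt{N\gamma_l}\big)\le4e^{-cx^2}.$$

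For $l\ge1$, the event $l_t\ge l$ requires $|\Lambda^{l-1}_{t-1}|>l\sqrt{N\gamma_{l-1}}$. Thus, for all $l\ge0$,
$$\mathbb P(l_t\ge l)\le4e^{-cl^2}.\tag{18}$$
Orthogonality of martingale differences now gives $\mathbb E|\Lambda^l_t|^2\le CN\gamma_le^{-cl^2}$.

The absolute sums of the coefficients of $Q_1(\Theta_\gamma)\ell$ and $Q_2(\Theta_\gamma)g$ are bounded uniformly in $\gamma$. By (7), the mode therefore contributes to $\mathbb E|\rho_t|$ at most
$$C\sqrt N\sum_l\gamma_l^{M-\nu+1/2}e^{-cl^2/2}\le CN^{1-M/(2\nu-1)}\le CN^{1-\beta}.$$

**Part 2.** Let $L=(\log N)^{2/3}$. By (18) and Hoeffding's inequality, with probability at least $1-C/N$ we have $l_t\le L$ and $|\xi_t|\le\sqrt N\log N$ for all modes and all $t_0<t\le N$. We work on this event, on which the levels above $L$ stay zero.

A level receives an input only when its modulus is at most $\omega_l$. At other times its modulus does not increase. Hence
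$$|\Lambda^l_t|\le\omega_l+C\gamma_l\sqrt N\log N.$$
For fixed $\kappa$ and $l\le L$, we have $\gamma_l\le N^{-1/(2\nu-1)+o(1)}$. So $|\Lambda^l_t|\le2\omega_l$ once $N$ is large. Since $\gamma_l^{-\nu}\omega_l=(l+1)(2^l\kappa)^{1/2-\nu}N$, we obtain
$$|u_t|\le C\sqrt N\log N+C'\kappa^{-1/2}N,$$
where $C'$ does not depend on $\kappa$. Choose $\kappa$ with $C'\kappa^{-1/2}\le\epsilon/2$. Then $|u_t|\le\epsilon N$ for large $N$.

In the same way, (7) gives $|\rho_t|\le C\sum_{\rm modes}\sum_{l\le L}\omega_l\le C\sqrt N$ for large $N$. Enlarging the constant in the probability bound covers the remaining values of $N$. ∎

### D. Proof of Lemma 4

Costs are nonnegative and action $0$ is free, so $Y$ is feasible. The type-$k$ cost of $\tilde Y$ is
$$\alpha_kN+(\tilde Y\mathcal C)(k)-\tilde Y(k)\le\alpha_kN+|\tilde Y\mathcal C|.$$
Hence $1-\theta\le|\tilde Y\mathcal C|/(\alpha_{\min}N)$. Scaling and flooring therefore change the state-action entries by at most $C(1+|\tilde Y\mathcal C|)$ in total. The same bound for the budget entries follows from $(Y-\tilde Y)\mathcal C=-\tilde Y\mathcal C$. ∎

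## Appendix C. Detailed lower-bound proofs

Fix $N$ and $\boldsymbol S_0$, and let $\Delta=R^{\rm rel}-R^*(N,\boldsymbol S_0)$. Take an optimal stationary policy, and start it from the Cesàro limit of its state distributions from $\boldsymbol S_0$. The process $(Y_t)$ is then stationary.

Its mean is $N\bar y$, where $\bar y$ is feasible for (LP), and (8) gives $\bar y\delta=\Delta$. By Assumption 2, $\delta$ is positive outside $B$. Therefore
$$\mathbb EW_t\le CN\Delta,\qquad \mathbb E|\xi'_{t+1}|\le2\,\mathbb EW_t\le CN\Delta.\tag{19}$$

Put $D_0=[\mathcal M,\mathcal C]$ and $D_1=[\mathcal P,0]$. By (1) and (2),
$$Y_tD_0-Y_{t-1}D_1=\hat\xi_t+\hat\xi'_t.\tag{20}$$
For a complex column vector $\phi$, let $\|\phi\|_{\mathcal N}=\max\{|\hat v\phi|:v\in\mathcal N,\ |v|\le1\}$.

### A. Near-optimal policies cannot avoid the noise

**Lemma 5.** There is $\Delta_0>0$ with the following property. If $\Delta\le\Delta_0$, then every finite deterministic sequence $(\phi_t)_{t\ge1}$ satisfies
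$$\mathbb E\Big|\sum_t\hat\xi_t\phi_t\Big|\ge c\Big(N\sum_t\|\phi_t\|_{\mathcal N}^2\Big)^{1/2}.$$

*Proof.* For a feasible solution $y$ of (LP), consider the form
$$\mathcal Q_y(\phi)=\sum_{(s,a)\in B}y(s,a)\operatorname{Var}_{s'\sim P(s,a,\cdot)}\phi(s').$$
It depends only on the functional that $\phi$ induces on $\mathcal N$. By Assumption 2, it is positive definite in that functional for every optimal $y$. By compactness of the feasible set, there are $c,\Delta_0>0$ such that $\mathcal Q_y(\phi)\ge c\|\phi\|_{\mathcal N}^2$ whenever $y\delta\le\Delta_0$.

Let $Z=\sum_t\hat\xi_t\phi_t$ and $s^2=N\sum_t\|\phi_t\|_{\mathcal N}^2$. Orthogonality gives
$$\mathbb E|Z|^2=N\sum_t\mathcal Q_{\bar y}(\phi_t)\ge cs^2.$$
Each arm contributes at most $2\|\phi_t\|_{\mathcal N}$ in modulus at time $t$, so the Azuma–Hoeffding inequality gives $\mathbb E|Z|^4\le Cs^4$. The claim follows from Hölder's inequality $\mathbb E|Z|^2\le(\mathbb E|Z|)^{2/3}(\mathbb E|Z|^4)^{1/3}$. ∎

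### B. Proof of Theorem 2

We may assume $\Delta\le\Delta_0$, since otherwise the bound is immediate. Let $(\zeta,p)$ be the obstruction. If $m=\infty$, replace it by the inner obstruction $(0,p)$.

**Case 1: $|\zeta|<1$.** For $t\ge0$, define
$$\phi_t=\frac{d^q}{dz^q}\big[z^tp(z)\big]\Big|_{z=\zeta},\qquad \psi_t=D_0\phi_t-D_1\phi_{t+1}.$$
Both sequences decay geometrically. The definition of $q$ gives $\|\phi_0\|_{\mathcal N}>0$. On $B$, the vector $\psi_t$ is the $q$th derivative of $z^tD(z)p(z)$ at $\zeta$, which is zero.

By (20) and telescoping,
$$Y_1D_0\phi_0=\sum_{t\ge0}\mathbb E[Y_{1+t}\psi_t\mid\mathcal F_1].$$
So (19) gives $\mathbb E|Y_1D_0\phi_0|\le CN\Delta$. Subtracting the conditional mean given $\mathcal F_0$ at most doubles this norm, and it leaves $(\hat\xi_1+\hat\xi'_1)\phi_0$. By Lemma 5 and (19),
$$c\sqrt N\le\mathbb E|\hat\xi_1\phi_0|\le CN\Delta.$$
Hence $\Delta\ge cN^{-1/2}$.

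**Case 2: $|\zeta|=1$ and $m<\infty$.** Fix a nonzero smooth function $\chi$ supported in $[1,2]$. For a large integer $T$, put $f_t=\zeta^t\chi(t/T)$.

For a polynomial $A(z)=\sum_jA_jz^j$, write $A[f]_t=\sum_jA_jf_{t+j}$. If $\operatorname{ord}_\zeta A\ge n$, then Taylor expansion of $\chi$ gives, uniformly in $t$,
$$A[f]_t=\frac{\zeta^{t+n}A^{(n)}(\zeta)}{n!}\,T^{-n}\chi^{(n)}(t/T)+O(T^{-n-1}).\tag{21}$$
Indeed, $\sum_jA_j\zeta^jj^i$ vanishes for $i<n$ and equals $\zeta^nA^{(n)}(\zeta)$ for $i=n$.

Let $\phi_t=p[f]_t$. For large $T$, this sequence is supported in $[1,2T]$. Apply (21) to $\hat vp$ for a $v\in\mathcal N$ that attains the order $q$. Since $\chi^{(q)}$ is not identically zero,
$$\sum_t\|\phi_t\|_{\mathcal N}^2\ge cT^{1-2q}.$$

The vector $\psi_t=D_0\phi_t-D_1\phi_{t+1}$ equals $\big((D_0-zD_1)p\big)[f]_t$. By (21), its entries are $O(T^{-m-q})$ on $B$ and $O(1)$ elsewhere. Summation by parts in (20) gives
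$$\sum_t(\hat\xi_t+\hat\xi'_t)\phi_t=\sum_tY_t\psi_t.$$
Apply Lemma 5, (19) and the bound $|Y_t|\le(K+1)N$. We obtain
$$c\sqrt N\,T^{1/2-q}\le CNT\big(T^{-m-q}+\Delta\big),$$
which rearranges to
$$\Delta\ge T^{-m-q}\big(cN^{-1/2}T^{m-1/2}-1\big).$$

Take $T=\lceil C_2N^{1/(2m-1)}\rceil$. Choose the constant $C_2$ large enough that the preceding estimates hold and the last bracket is at least $1$. Then $\Delta\ge cN^{-(m+q)/(2m-1)}$. ∎
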